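\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\PP}{\mathcal P}
\newcommand{\C}{\mathcal C}
\newcommand{\ee}{\mathfrak e}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf A characterisation of the autonomous Lipschitz drifts for which Brockett's ensembles are approximately controllable}
\author{Claude}
\date{Autonomous unpublished manuscript}
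\maketitle

\begin{abstract}
The Liouville equation on $\R^d$ with velocity $a(x)+u_1(t)+\diag(u_2(t))\,x$ describes an ensemble of trajectories steered by common translations and dilations of the coordinates. Here the drift $a$ is autonomous and globally Lipschitz, and no bound is prescribed on the controls or on the control time. In every dimension, the drifts for which each probability density can be brought arbitrarily close to each other one are determined, both for the $L^1$ norm and for weak convergence.

The two criteria are stated in terms of the strongly connected components of the signed graph of $\nabla a$. In $L^1$, the components have to form a chain, and each of them has to be suitably nonlinear. For weak convergence, there has to be a single source component, and only this one needs to be nonlinear. In both cases, the remaining obstructions are cooperative, competitive and cyclic sign patterns. A weakly controllable ensemble is weakly controllable in every positive time if its source contains at least two coordinates, and in no bounded time otherwise.
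\end{abstract}

\section{Introduction}

In the ensemble approach advocated by R.W. Brockett \cite{Br07,Br12}, one control is applied to all the trajectories issuing from a distribution of initial states. The object being steered is then a probability density, which evolves by the Liouville equation. Bartsch, Borz\`i, Fanelli and Roy \cite{BBFR} built an optimal control theory for this equation with a linear and a bilinear control, as in
\begin{equation}\label{eq:ode}
\dot x\,=\,a(x)+u_1(t)+\diag\big(u_2(t)\big)\,x,\qquad x,\ u_1(t),\ u_2(t)\in\R^d .
\end{equation}
They observe that, for $a=0$ and $d=1$, the two controls govern the mean and the variance. On their own, indeed, the controls only translate a density and stretch it along the axes. Any other change of shape has to come from the drift $a$, which can be neither switched off nor reversed. This leads to the following question: \emph{for which drifts can the $2d$ scalar controls in \eqref{eq:ode} bring every density close to every other one?}

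We answer it for all autonomous, globally Lipschitz drifts, when the box constraints of \cite{BBFR} are removed and the final time is free. We measure closeness in two ways. The first is the $L^1$ norm. The second is weak convergence, which corresponds to terminal observations $\int\varphi\,\rho(T)\,dx$ as in \cite{BBFR}, with $\varphi$ bounded and continuous. For each of them we obtain an explicit necessary and sufficient condition, and the two conditions differ as soon as $d\geq2$.

Controllability of the Liouville equation has been studied with controls that depend on $x$ \cite{AC,DMR,Rag}, and with neural velocity fields whose inner and outer weights are all controls \cite{RZ,AGR}. Closer to our setting are the works with one fixed nonlinear field. Agrachev and Kazandjian \cite{AK} treat divergence-free drifts on tori of dimension two and three, controlled by translations. Kazandjian, Pozzoli and Sigalotti \cite{KPS} treat mechanical Hamiltonian systems, and Beauchard and Pozzoli \cite{BP} give general sufficient conditions for the small-time control of diffeomorphisms. When \emph{all} affine fields are controls, Duan and Cai \cite{DC,CD} found sufficient conditions for the flows to approximate every orientation-preserving diffeomorphism. In that setting, it is shown in \cite{Sep} that constant divergence and projectivity are the only obstructions for $d\ge2$. One step of our proof, the generation of nonlinear fields within a group of coordinates on which all linear maps are already available, is a version of this last fact.

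Two features set \eqref{eq:ode} apart. First, the controls do not couple the coordinates, so that the signs of the entries of $\nabla a$ matter. Two drifts may generate the same Lie algebra with the control fields, while only one of them is controllable. Second, densities can be controllable although the flows are far from dense among diffeomorphisms. This happens when some coordinates evolve independently of the others. A complete answer must therefore cover all cascades, and we do so by combining triangular transport maps, a combinatorial analysis of sign vectors, and an affine approximation of the drift at large scales.

Section \ref{s:form} sets up the problem and describes the two criteria. Section \ref{s:att} constructs maps and vector fields that the controls can imitate, and Section \ref{s:obs} collects the obstructions. The main theorems are stated and proved in Section \ref{s:main}. A combinatorial lemma is proved in the appendix.

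\subsubsection*{Notation}
For $Y\subset\{1,\dots,d\}$, we write $x_Y\in\R^Y$ and $a_Y$ for the components with indices in $Y$, and $\dive_Ya=\sum_{i\in Y}\p_ia_i$. Maps and vector fields on $\R^Y$ are extended to $\R^d$ by letting them act trivially on the other variables. The symbol $\p_i$ also denotes the constant field $e_i$, and $E_{ij}$ is the matrix of the field $x_j\p_i$. We set $[X,X']=(\nabla X')X-(\nabla X)X'$ and, for a diffeomorphism $g$, $g^*X=(\nabla g)^{-1}X\circ g$. The group of matrices with positive determinant is $GL^+$.

The set of probability densities on $\R^Y$ is $\PP(\R^Y)$, and $\PP=\PP(\R^d)$. The push-forward by a map $\phi$ is $\phi_\#$. Weak convergence is tested against bounded continuous functions. Smooth maps and fields are said to converge when all their derivatives converge locally uniformly.

\section{Problem formulation and overview of the results}\label{s:form}

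In this section we define the two notions of controllability, introduce the graph on which the criteria are read, and describe the results.

\subsection{The Liouville equation and the control mechanism}

Our standing assumption is the following.
\begin{itemize}
\item[\textbf{(A)}] The drift $a:\R^d\to\R^d$ is independent of time and globally Lipschitz, with constant $L$.
\end{itemize}
A control is any $u=(u_1,u_2)\in L^\infty([0,T];\R^{2d})$. The flow maps $\psi^u_t$ of \eqref{eq:ode} are bi-Lipschitz, and the solution of
\begin{equation}\label{eq:L}
\p_t\rho+\dive\big((a+u_1+\diag(u_2)\,x)\,\rho\big)=0,\qquad \rho_{|t=0}=\rho_0\in\PP,
\end{equation}
is $\rho(t)=(\psi_t^u)_\#\rho_0$. The map $\rho_0\mapsto\rho(t)$ is an $L^1$ isometry. Moreover, Liouville's formula holds almost everywhere: $\log\det\nabla\psi^u_t$ is the integral of the divergence of the velocity along the trajectory. See e.g.\ \cite{AmC} for this classical theory.

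\begin{definition}
Let $\mathcal R_T(\rho_0)$ be the set of all states $\rho(T)$, as $u$ varies. Equation \eqref{eq:L} is \emph{$L^1$-controllable}, respectively \emph{weakly controllable}, if for every $\rho_0\in\PP$ the set $\bigcup_{T>0}\mathcal R_T(\rho_0)$ is dense in $\PP$ for the $L^1$ norm, respectively for weak convergence.
\end{definition}

Both are notions of approximate controllability. In the weak case, every probability measure is then an admissible target.

\subsection{The interaction graph of the drift}

Let $\Gamma$ be the signed directed graph with vertices $1,\dots,d$ which has an arc $j\to i$ of sign $\sigma\in\{\pm1\}$, for $j\neq i$, whenever $\sigma\,\p_ja_i>0$ on a set of positive measure. Arcs of both signs may join the same pair of vertices.

We call \emph{blocks} the strongly connected components of $\Gamma$. We number them $B_1,\dots,B_r$ in any way such that no arc goes from a block to an earlier one. Thus $a_{B_k}$ depends only on the variables of $B_1,\dots,B_k$. A \emph{source} is a block that receives no arc from another block.

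\begin{definition}\label{d:mono}
A set $Y$ of $n\geq2$ vertices is \emph{monotone} if one of the following holds, the inequalities being understood almost everywhere in $\R^d$.
\begin{itemize}
\item[\textbf{(M.1)}] There is $s\in\{\pm1\}^Y$ such that $s_is_j\,\p_ja_i\geq0$ for all $i\ne j$ in $Y$.
\item[\textbf{(M.2)}] There is $s\in\{\pm1\}^Y$ such that $s_is_j\,\p_ja_i\leq0$ for all $i\ne j$ in $Y$.
\item[\textbf{(M.3)}] One has $n\geq3$, and $Y$ can be labelled by $\mathbb Z/n\mathbb Z$ so that $\p_ja_i=0$ for $j\in Y\setminus\{i-1,i,i+1\}$, while $\sigma_i\,\p_{i+1}a_i\geq0$ and $\sigma_i\,\p_ia_{i+1}\geq0$ for some signs $\sigma_i$.
\end{itemize}
\end{definition}

Up to reflections of the axes, these are the cooperative and the competitive systems of \cite{Hir}, and the monotone cyclic feedback systems of \cite{MPSm,MPSe}.

Finally, we say that $a_i$ is \emph{convex in $x_i$} if it is so for all values of the other variables, and similarly for concavity. We say that $\dive_Ba$ \emph{depends on $x_B$} if its distributional gradient with respect to $x_B$ is not zero.

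\subsection{Overview of the main results}\label{ss:over}

Theorem \ref{t:L1} states that, under \textbf{(A)}, $L^1$-controllability is equivalent to the following three conditions taken together.
\begin{itemize}
\item[\textbf{(S.1)}] For each $k<r$ there is an arc from $B_k$ to $B_{k+1}$. If both blocks are singletons, there are such arcs of both signs.
\item[\textbf{(S.2)}] For each singleton block $\{i\}$, the function $a_i$ is neither convex nor concave in $x_i$.
\item[\textbf{(S.3)}] Each block $B$ with $|B|\geq2$ is not monotone, and $\dive_Ba$ depends on $x_B$.
\end{itemize}
Theorem \ref{t:weak} states that weak controllability holds if and only if $\Gamma$ has exactly one source $R$ and \emph{one} of the following is satisfied.
\begin{itemize}
\item[\textbf{(W.1)}] One has $|R|\geq2$, the set $R$ is not monotone, and $a_R$ is not affine.
\item[\textbf{(W.2)}] One has $|R|=1$, and $a_R$ is neither convex nor concave. Moreover, $R\cup B$ is not monotone whenever $B\neq R$ is a block all of whose incoming arcs from other blocks come from $R$.
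\end{itemize}
In case \textbf{(W.1)} every time $T>0$ suffices, whereas in case \textbf{(W.2)} no bounded time does.

For $d=1$, both criteria say that $a$ is neither convex nor concave. The table gives some examples in higher dimension.
\[
\begin{array}{l|c|c}
\text{drift } a & L^1\text{-controllable} & \text{weakly controllable}\\ \hline
(\sin x_1-x_2,\ x_1) & \text{yes} & \text{yes, in any time}\\
(\sin x_1+x_2,\ x_1) & \text{no} & \text{no}\\
(\sin x_1,\ \sin x_1+\sin x_2) & \text{yes} & \text{yes}\\
(\sin x_1,\ x_1+\sin x_2) & \text{no} & \text{no}\\
(x_2,\ -\sin x_1,\ x_1,\dots,x_1) & \text{no} & \text{yes, in any time}\\
(\sin x_1,\ x_1+x_4,\ x_2-x_1,\ x_3) & \text{no} & \text{yes}\\
(\sin x_1,\ x_1+x_3,\ x_2-x_1) & \text{no} & \text{no}\\
(\sin x_i\pm x_{i-1})_{i\in\mathbb Z/d\mathbb Z},\ d\geq3,\ \text{any signs} & \text{no} & \text{no}
\end{array}
\]
The first two drifts generate the same Lie algebra together with the control fields, since brackets with $x_2\p_2$ separate their three terms. Hence no condition on this Lie algebra can decide the question.

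The results are qualitative. We do not estimate the size of the controls, and we do not treat the time-dependent drifts that are also allowed in \cite{BBFR}.

\section{Attainable maps and vector fields}\label{s:att}

In this section we enlarge the family of fields whose flows the controls can imitate. \emph{From here to the end of Section \ref{ss:weak}, the proofs assume that $a$ is also smooth.} This restriction is removed in Section \ref{ss:lip}.

\subsection{Definition and closure properties}

Since we use polynomial fields, we consider smooth maps defined on open subsets of $\R^d$. Convergence $\phi_n\to\phi$ then includes the requirement that each compact subset of the domain of $\phi$ eventually lies in the domain of $\phi_n$. Compositions and flows $e^{tX}$ are taken on their natural domains. Composition is sequentially continuous.

For $c\in[0,\infty]$, let $\A_c$ be the set of limits of sequences $\psi^{u^n}_{T_n}$ with $\limsup T_n\leq c$. We define
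\[
\W_c=\{X\text{ smooth}\ :\ e^{tX}\in\A_{ct}\text{ for all }t>0\},\qquad \ee_c=\W_c\cap(-\W_c).
\]
The next lemma contains the usual rules of Lie saturation \cite{JK,AS,BP}.

\begin{lemma}\label{l:rules}
\begin{enumerate}[(i)]
\item If $X\in\W_c$, $X'\in\W_{c'}$ and $\lambda>0$, then $X+X'\in\W_{c+c'}$ and $\lambda X\in\W_{\lambda c}$.
\item If $X_n\in\W_{c_n}$, $X_n\to X$ and $\limsup c_n\leq c$, then $X\in\W_c$.
\item If $g$ is a diffeomorphism of $\R^d$ with $g,g^{-1}\in\A_0$, then $g^*\W_c\subset\W_c$.
\item The sets $\ee_0\subset\ee_\infty$ are closed Lie algebras.
\item If a smooth isotopy $(\phi_t)_{0\le t\le 1}$ with $\phi_0=\id$ is generated by fields $X_t\in\W_\infty$, then $\phi_1\in\A_\infty$.
\item One has $a\in\W_1$ and $\p_i,\,x_i\p_i\in\ee_0$. In particular, translations and positive diagonal matrices belong to $\A_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Concatenating controls gives $\A_c\circ\A_{c'}\subset\A_{c+c'}$. By a diagonal extraction, a limit of maps in $\A_{c_n}$ lies in $\A_c$ when $\limsup c_n\le c$. Items (i)--(v) follow from these two facts, from the identity $e^{tg^*X}=g^{-1}e^{tX}g$, from the continuous dependence of a flow on its field, and from the classical limits
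\begin{gather*}
\big(e^{tX/n}e^{tX'/n}\big)^n\to e^{t(X+X')},\qquad
e^{X_{(n-1)/n}/n}\cdots e^{X_0/n}\to\phi_1,\\
\big(e^{-\tau X'}e^{-\tau X}e^{\tau X'}e^{\tau X}\big)^n\to e^{t[X,X']},\qquad \tau=\sqrt{t/n}.
\end{gather*}
These express the convergence of consistent one-step schemes, for the equation and for its variational equations. For (vi), let $U=u_1+\diag(u_2)x$ with $u$ constant. Then $a+U/\eps\in\W_1$, so that $\eps a+U\in\W_\eps$, and $U\in\W_0$ by (ii).
\end{proof}

We use these rules below without further reference. The passage from maps to densities rests on the following fact.

\begin{lemma}\label{l:push}
Let $\phi_n,\phi$ be orientation-preserving, locally bi-Lipschitz homeomorphisms of $\R^d$. Suppose that $\phi_n\to\phi$ pointwise and that $\det\nabla\phi_n\to\det\nabla\phi$ locally in measure. Then $(\phi_n)_\#\rho\to\phi_\#\rho$ in $L^1$ for all $\rho\in\PP$.
\end{lemma}

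\begin{proof}
The push-forwards are isometries, so by density we may assume that $f=\phi_\#\rho$ is continuous. The probability densities $\rho_n=(f\circ\phi_n)\det\nabla\phi_n$ converge to $\rho$ locally in measure, hence in $L^1$ by Scheff\'e's lemma. Finally, $\|(\phi_n)_\#\rho-f\|_{L^1}=\|\rho-\rho_n\|_{L^1}$.
\end{proof}

\subsection{Linear fields}\label{ss:lin}

Each arc of $\Gamma$ can be isolated and used at arbitrary speed, with its own sign.

\begin{lemma}\label{l:arc}
If $\Gamma$ has an arc $j\to i$ of sign $\sigma$, then $\sigma x_j\p_i\in\W_0$.
\end{lemma}

\begin{proof}
Choose $p$ with $\sigma\p_ja_i(p)>0$. Let $g_\eps(x)=p+\diag(\lambda)x$, where $\lambda_j=\eps$, $\lambda_i=\eps^3$, and the other $\lambda_l$ equal $\eps^2$. Then $a\circ g_\eps-a(p)=\eps\,x_j\,\p_ja(p)+O(\eps^2)$. Hence the fields $\eps^2g_\eps^*(a-a(p))\in\W_{\eps^2}$ converge to $\p_ja_i(p)\,x_j\p_i$.
\end{proof}

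For a set $Y$ of vertices, let $\Sigma_Y$ be the semigroup of linear maps of $\R^Y$ generated by the positive diagonal matrices and by the matrices $I+t\sigma E_{ij}$, where $t\geq0$ and $j\to i$ is an arc of sign $\sigma$ within $Y$. By Lemma \ref{l:arc}, $\Sigma_Y\subset\A_0$.

We describe its action on orthants. Given a sign vector $s\in\{\pm1\}^Y$, an arc $j\to i$ of sign $\sigma$ is \emph{satisfied} if $s_i=\sigma s_j$, and \emph{frustrated} otherwise. A \emph{move} changes the sign at the head $i$ of a frustrated arc. Condition \textbf{(M.1)} says that some sign vector satisfies all arcs within $Y$, and \textbf{(M.2)} that some sign vector frustrates them all.

\begin{remark}\label{r:orth}
A move is realised by $I+t\sigma E_{ij}$ with $t$ large, and diagonal matrices act transitively on each open orthant. Hence $x'\in\Sigma_Yx$ whenever $x,x'$ have no zero coordinate and moves lead from the signs of $x$ to those of $x'$.

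Suppose next that every vertex of $Y$ can be reached, along arcs within $Y$, from a vertex where $x$ is not zero. Filling the zero coordinates one at a time, we find vectors without zero coordinates both in $\Sigma_Yx$ and in $\Sigma_Y^{-1}x$.
\end{remark}

The moves are the transitions of the signed voter model \cite{AMM}. The next lemma extends the familiar fact that bipartite graphs and cycles are the exceptional graphs for the anti-voter model \cite[Chapter 14]{AF}. It is proved in the appendix.

\begin{lemma}\label{l:sign}
Let $B$ be a block. Let either $Y=B$ with $|B|\geq2$, or $Y=B\cup\{o\}$, where $o\notin B$ sends an arc into $B$. If $Y$ is not monotone, then moves within $Y$ lead from any sign vector on $Y$ to any other one with the same restriction to $Y\setminus B$.
\end{lemma}

We also need a theorem of San Martin and Tonelli \cite{SMT}. Let $n\ge 2$, and let $S$ be a proper subsemigroup of $SL(n,\R)$ with nonempty interior. Then $S$ preserves a nonempty subset of an open Bruhat cell in some flag manifold. Explicitly, for some $1\le k<n$ there is a nonempty $S$-invariant family of $k$-planes, all transversal to one $(n-k)$-plane. In particular, \emph{$S$ is not transitive on the lines of $\R^n$.}

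\begin{prop}\label{p:GL}
If a block $B$ with $|B|\geq2$ is not monotone, then $GL^+(\R^B)\subset\A_0$. Consequently, all linear fields on $\R^B$ belong to $\ee_0$.
\end{prop}

\begin{proof}
By Lemma \ref{l:sign} and Remark \ref{r:orth}, $\Sigma_B$ is transitive on $\R^B\setminus\{0\}$. It contains the positive scalars, so $S=\Sigma_B\cap SL(\R^B)$ is transitive on lines. Since $B$ is strongly connected, the matrices $E_{ij}$ attached to its arcs generate the Lie algebra $\mathfrak{sl}(\R^B)$. By Krener's theorem \cite[Chapter 8]{AgS}, $S$ has nonempty interior. Hence $S=SL(\R^B)$, and $\Sigma_B=GL^+(\R^B)$.
\end{proof}

\subsection{Divergence-free fields}

Given a block $B$, we write $x=(z,y,w)$, where $y=x_B=(y_1,\dots,y_n)$, and $z$ and $w$ collect the variables of the earlier and of the later blocks. In computations inside a block, $\p_i$ stands for $\p/\p y_i$.

\begin{prop}\label{p:free}
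Let $B$ be a block with $n=|B|\geq2$ that is not monotone. Suppose that $b=a_B(p,\cdot)$ is not affine for some $p$. Then every smooth divergence-free field on $\R^B$ belongs to $\ee_0$.
\end{prop}

\begin{proof}
\emph{Step 1: there are $q$ and $v$ with $\nabla^2b(q)[v,v]\notin\R v$.} Suppose not. In any linear coordinates, taking $v=e_1+te_2$ gives $\nabla^2b_2[v,v]=t\,\nabla^2b_1[v,v]$. The coefficients of $1$ and $t$ yield
\[
\p_1^2b_2=0,\qquad \p_1^2b_1=2\,\p_1\p_2b_2 .
\]
Thus $\p_1^3b_1=0$, and since $\p_1b_1$ is bounded, $\p_1^2b_1=0$. As $\p_1^2b$ is parallel to $e_1$, it vanishes. The first basis vector being arbitrary, $b$ is affine, which is a contradiction.

\emph{Step 2: $y_2^2\p_1\in\ee_0$.} Choose $M\in GL^+(\R^B)$ with $Me_2=v$ and $Me_1=\pm\nabla^2b(q)[v,v]$. Pull $a$ back by $(z,y,w)\mapsto(p+z,q+My,w)$, and subtract a constant field and a linear field on $\R^B$. By Proposition \ref{p:GL}, we obtain $X\in\W_1$ with
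\[
X(0)=0,\qquad \nabla_yX_B(0)=0,\qquad \p_2^2X_B(0)=\pm e_1 .
\]
Let $g_\eps$ multiply $z$ and $y_1$ by $\eps^3$, $y_2$ by $\eps$, and $y_3,\dots,y_n$ by $\eps^2$, and let it fix $w$. The three groups of components of $X\circ g_\eps$ are, respectively,
\[
O(\eps^3),\qquad \pm\tfrac12\eps^2y_2^2\,e_1+O(\eps^3),\qquad O(1).
\]
Hence $\eps\,g_\eps^*X\in\W_\eps$ converges to $\pm\frac12y_2^2\p_1$, which therefore lies in $\W_0$. Pulling back by the rotation of angle $\pi$ in the plane $(y_1,y_2)$ reverses its sign.

\emph{Step 3.} We conclude by decomposing into shears, as in \cite{And}. Put $X_{ij}(H)=(\p_jH)\p_i-(\p_iH)\p_j$. Suppose that $y_2^m\p_1\in\ee_0$. Pulling back by $GL^+(\R^B)$, we get $\ell(y)^mv\in\ee_0$ for every linear form $\ell$ and every vector $v$ with $\ell(v)=0$. In particular, $X_{ij}(\ell^{m+1})\in\ee_0$. Powers of linear forms span the homogeneous polynomials, so $X_{ij}(H)\in\ee_0$ for every $H$ homogeneous of degree $m+1$.

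This applies to $m=0,1,2$. It then applies to all $m$ by induction, because
\[
\big[\,y_2^m\p_1\,,\,X_{12}(y_1y_2^2)\,\big]=(m+2)\,y_2^{m+1}\p_1 .
\]
By density of polynomials, $X_{ij}(H)\in\ee_0$ for all smooth $H$. By the Poincar\'e lemma, every smooth divergence-free field on $\R^B$ is a sum of such fields.
\end{proof}

\section{Obstructions to controllability}\label{s:obs}

In this section we identify five structures that no control can destroy. A set of vertices is called \emph{closed} if no arc enters it from outside. The corresponding variables then solve an equation of their own.

\begin{prop}\label{p:obs}
Let $Z$ and $Y\neq\emptyset$ be disjoint sets of vertices such that $Z$ and $Z\cup Y$ are closed. Assume one of the following:
\begin{enumerate}[(a)]
\item $Y$ splits into two nonempty sets with no arc between them;
\item $Y$ is monotone;
\item $Y=\{i\}$, and $a_i$ is convex or concave in $x_i$;
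\item $a_Y$ is affine in $x_Y$;
\item $\dive_Ya$ does not depend on $x_Y$.
\end{enumerate}
Then there are $\rho_0\in\PP$ and a nonempty $L^1$-open subset of $\PP$ that meets no $\mathcal R_T(\rho_0)$. If $Z=\emptyset$, this subset can be taken weakly open in cases (a)--(d). The density and the subset depend only on $\Gamma$, $Z$, $Y$ and the case considered.
\end{prop}

\begin{proof}
Write $z=x_Z$ and $y=x_Y$. We call \emph{fibre map} any flow map $\eta=\eta_T$ of an equation
\begin{equation}\label{eq:fibre}
\dot y=a_Y(z(t),y)+(u_1)_Y+\diag\big((u_2)_Y\big)\,y,
\end{equation}
where $z(\cdot)$ is a continuous curve. In each case we find $f_0,f_1\in\PP(\R^Y)$ and a class $\C$ that contains every $\eta_\#f_0$, and whose closure does not contain $f_1$. The closure is the weak one in cases (a)--(d), and the $L^1$ one in case (e).

(a) Fibre maps are product maps. Let $\C$ be the class of product densities, which is weakly closed in $\PP(\R^Y)$, and take $f_0\in\C$ and $f_1\notin\C$.

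(b) We first find a nonempty proper subset $\mathcal O=-\mathcal O$ of $\{\pm1\}^Y$ that is stable under moves. Under \textbf{(M.1)}, take $\{\pm s\}$, from which no move is possible. Under \textbf{(M.2)}, take the complement of $\{\pm s\}$, since after a move some arc is satisfied. Under \textbf{(M.3)}, consider the discrete Lyapunov function of \cite{MPSm},
\[
N(s)=\#\{i:\ s_{i+1}\neq\sigma_is_i\}.
\]
A move affects two of the $n$ relations, at least one of which was violated, so it does not increase $N$. Since $n\ge3$, the function $N$ is not constant, and we let $\mathcal O$ be the set of its minimisers.

Let $K$ be the union of the closed orthants with signs in $\mathcal O$. Each generator of $\Sigma_Y$ maps the corresponding open orthants into $K$, so that $\Sigma_YK\subset K$. The difference $\xi$ of two solutions of \eqref{eq:fibre} solves a linear equation $\dot\xi=M(t)\xi$, where the off-diagonal entries of $M$ are averages of those of $\nabla_ya_Y$. The transition matrices of this equation are limits of products of generators of $\Sigma_Y$. Hence $y-y'\in K$ implies $\eta(y)-\eta(y')\in K$. Consequently, fibre maps do not decrease
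\[
\kappa(f)=\iint\mathbf 1_K(y-y')\,f(y)f(y')\,dy\,dy' .
\]
Since $K$ is closed, $\kappa$ is weakly upper semicontinuous, and $\C=\{\kappa\geq1/2\}$ is weakly closed. For the Gaussian density with covariance $ss^{\mathsf T}+\eps I$, as $\eps\to0$, the value of $\kappa$ tends to $1$ if $s\in\mathcal O$ and to $0$ if $s\notin\mathcal O$. This provides $f_0$ and $f_1$.

(c) Each $\eta_t$ is increasing, and
\[
\eta'(y)=\exp\int_0^T\big(\p_ia_i(z(t),\eta_t(y))+(u_2)_i\big)\,dt
\]
is monotone in $y$. Take $f_0=\mathbf 1_{[0,1]}$. The quantile function of $\eta_\#f_0$ is the restriction of $\eta$ to $(0,1)$, so we let $\C$ be the class of densities with a convex or concave quantile function. Take $f_1$ Gaussian. Weak convergence to $f_1$ implies pointwise convergence of the quantile functions, and that of $f_1$ is neither convex nor concave.

(d) Fibre maps are affine. Let $\C$ be the class of Gaussian densities, which is weakly closed in $\PP(\R^Y)$, and take $f_0\in\C$ and $f_1\notin\C$.

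(e) Fibre maps have constant Jacobian. Let $\C$ be the class of densities that take a single nonzero value. Passing to almost everywhere convergent subsequences shows that $\C$ is $L^1$-closed. Take $f_0\in\C$ and $f_1\notin\C$.

We now return to $\R^d$. For $j=0,1$, let $\rho_j$ be the product of $f_j(y)$, of a fixed density $\gamma(z)$, and of a fixed density in the remaining variables. The $(z,y)$-marginal of any $\rho\in\mathcal R_T(\rho_0)$ has the form $\gamma_T(z)f^z(y)$, with $f^z\in\C$ for all $z$. When $Z=\emptyset$, this proves the assertion on the weak topology.

In general, let $\eps=\|\rho-\rho_1\|_{L^1}$. Taking marginals gives $\|\gamma_Tf^z-\gamma f_1\|_{L^1}\le\eps$ and $\|\gamma_T-\gamma\|_{L^1}\leq\eps$. Therefore
\[
0<\operatorname{dist}_{L^1}(f_1,\C)\leq\int\gamma_T(z)\,\|f^z-f_1\|_{L^1}\,dz\leq2\eps ,
\]
and a fixed ball around $\rho_1$ is never reached.
\end{proof}

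\section{Analysis of the controllability problem}\label{s:main}

In this section we show that the obstructions of Section \ref{s:obs} are the only ones. The conditions \textbf{(S.1)}--\textbf{(S.3)}, \textbf{(W.1)} and \textbf{(W.2)} are those of Section \ref{ss:over}.

\subsection{Controllability in $L^1$}

\begin{theorem}\label{t:L1}
Under assumption \textbf{(A)}, equation \eqref{eq:L} is $L^1$-controllable if and only if \textbf{(S.1)}, \textbf{(S.2)} and \textbf{(S.3)} hold.
\end{theorem}

We number the coordinates compatibly with the order of the blocks. Let $\mathfrak t_k$ be the space of smooth fields that have components only in $B_k$ and depend only on the variables of $B_1,\dots,B_k$. We call a smooth map $\phi$ \emph{increasing triangular} if each $\phi_i$ depends only on $x_1,\dots,x_i$, satisfies $\p_i\phi_i>0$, and maps $\R$ onto $\R$ as a function of $x_i$. Such maps form a group of diffeomorphisms.

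\begin{prop}\label{p:tri}
Let $a$ be smooth and satisfy \textbf{(A)} and \textbf{(S.1)}--\textbf{(S.3)}. Then $\mathfrak t_k\subset\ee_\infty$ for all $k$, and every increasing triangular map belongs to $\A_\infty$.
\end{prop}

\begin{proof}
\emph{Step 1: linear fields.} We claim that $x_j\p_i\in\ee_0$ whenever $j\in B_k$, $i\in B_l$ and $k\leq l$. For $k=l$, this follows from Proposition \ref{p:GL} or Lemma \ref{l:rules}(vi).

Take next an arc $j\to i$ from $B_k$ to $B_{k+1}$. If both blocks are singletons, then $x_j\p_i\in\ee_0$ by \textbf{(S.1)} and Lemma \ref{l:arc}. Otherwise, one of $i,j$ lies in a block with at least two elements. Changing the sign of that coordinate and of another one in its block is a map of $\A_0$, and it reverses $x_j\p_i$. So again $x_j\p_i\in\ee_0$. The claim now follows from $[x_j\p_m,x_m\p_i]=x_j\p_i$, valid for distinct $i,j,m$.

\emph{Step 2: freezing the earlier variables.} We argue by downward induction on $k$, and write $x=(z,y,w)$ relative to $B=B_k$. By the induction hypothesis, we may subtract from $a$ its components in the later blocks. Denoting by $a_Z$ the earlier components, we find
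\[
X=\big(a_Z(z)-a_Z(p),\ a_B(z,y),\ 0\big)\in\W_\infty\qquad\text{for every }p .
\]
The pull-back of $X$ by $(z,y,w)\mapsto(p+\eps z,y,w)$ converges to $(\nabla a_Z(p)z,\,a_B(p,y),\,0)$. Step 1 allows us to subtract the linear part in $z$. Thus the field $b_p=a_B(p,\cdot)$ on $\R^B$ belongs to $\W_\infty$. So does, for every $q$, the field
\[
Q=\lim_{\eps\to0}\eps^{-2}\big(b_p(q+\eps y)-b_p(q)-\eps\nabla b_p(q)y\big)=\tfrac12\nabla^2b_p(q)[y,y].
\]

\emph{Step 3: all polynomial fields on $\R^B$ belong to $\ee_\infty$.} Suppose first that $|B|=1$. By \textbf{(S.2)}, $b_p''(q)$ takes both signs as $p$ and $q$ vary, so $y^2\p_y\in\ee_\infty$. We may now subtract the Taylor polynomial of order two and divide by $\eps^3$, which gives $b_p'''(q)\,y^3\p_y\in\W_\infty$. For some $p$, the function $b_p'$ is bounded and not constant, hence neither convex nor concave. Thus $b_p'''$ takes both signs, and $y^3\p_y\in\ee_\infty$. We conclude by $[y^2\p_y,y^m\p_y]=(m-2)\,y^{m+1}\p_y$.

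Suppose next that $|B|\geq2$. By \textbf{(S.3)}, we can choose $p$ and $q$ so that the linear form $\dive Q$ is not zero. Then $b_p$ is not affine, and Proposition \ref{p:free} applies. Hence the membership of a field on $\R^B$ in $\W_\infty$ depends only on its divergence. The group $GL^+(\R^B)$ is transitive on nonzero linear forms, so $V=\frac12y_1^2\p_1\in\ee_\infty$. Any polynomial $f$ is the first component of a divergence-free field $X'$, and
\[
\dive[X',V]=X'\cdot\nabla\dive V=f .
\]
Thus every polynomial is the divergence of a field in $\ee_\infty$, as required.

\emph{Step 4: dependence on $z$.} By Step 1, $z_j\p_{y_1}\in\ee_0$. Moreover,
\[
\big[\,z_j\p_{y_1}\,,\,z^\alpha f(y)\,\p_{y_i}\big]=z_jz^\alpha\,(\p_{y_1}f)\,\p_{y_i}.
\]
By induction on $|\alpha|$, all polynomial fields of $\mathfrak t_k$ lie in $\ee_\infty$. By density, $\mathfrak t_k\subset\ee_\infty$. This completes the induction on $k$.

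Finally, let $\phi$ be increasing triangular. The maps $(1-t)\,\id+t\phi$ are increasing triangular as well, and they form an isotopy generated by fields in $\mathfrak t_1+\dots+\mathfrak t_r$. Lemma \ref{l:rules}(v) gives $\phi\in\A_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:L1} for smooth drifts]
For necessity, we apply Proposition \ref{p:obs} with $Z=B_1\cup\dots\cup B_{k-1}$. If \textbf{(S.1)} fails at $k$, then $Y=B_k\cup B_{k+1}$ falls under (a) or (b). If \textbf{(S.2)} or \textbf{(S.3)} fails at $B_k$, then $Y=B_k$ falls under (c), (b) or (e).

For sufficiency, since the evolution is isometric, we may replace $\rho_0$ and the target $\rho_1$ by finite mixtures of Gaussians. For such a density $\rho$, let $F_i(x_1,\dots,x_i)$ be the conditional distribution function of $x_i$ given $x_1,\dots,x_{i-1}$, and let $\Phi$ be the standard normal distribution function. Rosenblatt's map $K_\rho=(\Phi^{-1}\circ F_i)_{i}$ is increasing triangular and sends $\rho$ to the standard Gaussian \cite{Ros}. By Proposition \ref{p:tri}, $K_{\rho_1}^{-1}\circ K_{\rho_0}$ is a limit of flow maps, and Lemma \ref{l:push} concludes the proof.
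\end{proof}

\subsection{Weak controllability}\label{ss:weak}

\begin{theorem}\label{t:weak}
Under assumption \textbf{(A)}, equation \eqref{eq:L} is weakly controllable if and only if $\Gamma$ has exactly one source $R$ and either \textbf{(W.1)} or \textbf{(W.2)} holds.

In the first case, $\mathcal R_T(\rho_0)$ is weakly dense in $\PP$ for all $T>0$ and all $\rho_0\in\PP$. In the second case, there is $\rho_0\in\PP$ such that $\bigcup_{t\leq T}\mathcal R_t(\rho_0)$ is not weakly dense for any $T<\infty$.
\end{theorem}

The proof of sufficiency collapses the ensemble onto a curve and then bends the curve. We shall use that pointwise convergence of maps implies weak convergence of the push-forwards. It is also enough to approach targets of the form
\begin{equation}\label{eq:target}
\mu=\sum_{k=1}^Nm_k\,\delta_{x^k},
\end{equation}
where the points $x^k$ differ pairwise in every coordinate, because these measures are weakly dense. We give the proof for smooth drifts, in four parts.

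\paragraph{Necessity.}
We apply Proposition \ref{p:obs} with $Z=\emptyset$. If there are two sources, their union falls under (a). Let then $R$ be the only source. If $|R|\geq2$ and \textbf{(W.1)} fails, $Y=R$ falls under (b) or (d). If $|R|=1$ and \textbf{(W.2)} fails, either $Y=R$ falls under (c), or a closed set $Y=R\cup B$ falls under (b).

From now on $R=B_1$ is the only source, so that every vertex can be reached from it.

\paragraph{Sufficiency of (W.1).}
We claim that $x_j\p_i\in\ee_0$ for all $j\in R$ and all $i$. For $i\in R$ this is Proposition \ref{p:GL}. Suppose that the claim holds for a vertex $l$, and that there is an arc $l\to i$ of sign $\sigma$ with $i\notin R$. Pick $j\in R\setminus\{l\}$. Pulling back $\sigma x_l\p_i$ by the flow of $x_j\p_l$ gives
\[
\sigma(x_l+tx_j)\,\p_i\in\W_0\qquad\text{for all }t\in\R .
\]
Dividing by $|t|$ and letting $t\to\pm\infty$, we get $x_j\p_i\in\ee_0$. Pulling back by $GL^+(\R^R)$ extends this to all $j\in R$, and the claim follows by induction.

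The vertices $1$ and $2$ belong to $R$. By Proposition \ref{p:free}, the fields $f(x_1)\p_2$ and $f(x_2)\p_1$ lie in $\ee_0$ for all smooth $f$. For $i\geq3$, so does $f(x_2)\p_i=[f(x_2)\p_1,x_1\p_i]$. Moreover, the projections onto the coordinate axes belong to $\A_0$, as limits of diagonal matrices. Hence $\A_0$ contains the composition
\[
\chi:\quad x\ \mapsto\ x_1e_1\ \mapsto\ x_1e_1+f(x_1)e_2\ \mapsto\ f(x_1)e_2\ \mapsto\ G(f(x_1))
\]
for every smooth $f$ and every smooth curve $G:\R\to\R^d$ with $G_2(s)=s$.

Fix $T>0$, and let flow maps of durations $\tau_n\to0$ converge to $\chi$. Preceding them by the uncontrolled flow for a time $T-\tau_n$, we see that $\chi\circ e^{Ta}$ is a limit of flow maps of duration exactly $T$. The first marginal of $(e^{Ta})_\#\rho_0$ has a density, so some step function sends it to the second marginal of \eqref{eq:target}. Let $f$ tend to this step function almost everywhere, and let $G$ pass through the points $x^k$. Then $(\chi\circ e^{Ta})_\#\rho_0$ tends weakly to $\mu$, as required.

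\paragraph{Sufficiency of (W.2).}
The case $d=1$ is covered by Theorem \ref{t:L1}. For $d\ge2$, we have $R=\{1\}$, and we now write $x=(z,y)\in\R\times\R^{d-1}$ and $a=(a_1(z),b(z,y))$. Let $\overline\A$ be the set of locally uniform limits of flow maps. It is a closed semigroup of continuous maps of $\R^d$, and it contains $\Sigma=\Sigma_{\{1,\dots,d\}}$.

The difficulty is that the later blocks may be monotone. In general, then, we cannot keep $y$ at rest while acting on $z$. We arrange instead that $y$ only undergoes invertible linear maps, which can be compensated in advance.

\emph{Step 1: moves join any two sign vectors with $s_1=1$.} We prove this on $B_1\cup\dots\cup B_k$ by induction on $k$. It suffices to give the new block $B$ prescribed signs, since the earlier signs can be reset afterwards. If $B$ receives outside arcs only from $R$, this is Lemma \ref{l:sign}.

Otherwise, $B$ receives an arc from an earlier vertex $j\neq1$, whose sign can be changed at will. For $i\in B$, take a shortest path from $j$ to $i$ within $\{j\}\cup B$. Choosing $s_j$, and then satisfying the arcs of this path one after another, we give $s_i$ the prescribed value. The only other vertices of $B$ that may change are closer to $j$ than $i$ is. It remains to treat the vertices of $B$ in order of decreasing distance from $j$.

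\emph{Step 2: there is an invertible matrix $P$ such that}
\begin{equation}\label{eq:shear}
(z,y)\mapsto(z,\,Py+zv)\quad\text{\emph{belongs to} }\overline\A\text{ \emph{for every} }v\in\R^{d-1}.
\end{equation}
Denote such a map by $\langle P,v\rangle$. By Step 1 and Remark \ref{r:orth}, for each $v$ without zero coordinates some element of $\Sigma$ sends $(1,0)$ to $(1,v)$. Since no arc enters the vertex $1$, this element is of the form $\langle P_v,v\rangle$, with $P_v$ invertible. Conjugating by dilations of $z$ and passing to the limit, we get $\langle P_v,tv\rangle\in\overline\A$ for all $t\geq0$.

Let $\xi_1,\dots,\xi_m$ be the vectors $\pm e_i$ of $\R^{d-1}$. Choose successively $v_1,\dots,v_m$, without zero coordinates, so that each vector $\xi_k'=P_{v_1}\cdots P_{v_{k-1}}v_k$ is close to $\xi_k$. The nonnegative combinations of the $\xi'_k$ then fill $\R^{d-1}$. We obtain \eqref{eq:shear} from
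\[
\langle P_{v_1},t_1v_1\rangle\circ\dots\circ\langle P_{v_m},t_mv_m\rangle=\Big\langle P_{v_1}\cdots P_{v_m},\ \sum_kt_k\xi'_k\Big\rangle .
\]

\emph{Step 3: there is a matrix $D$ such that}
\begin{equation}\label{eq:dec}
(z,y)\mapsto\big(\chi(z),\,e^{TD}y\big)\quad\text{\emph{belongs to} }\overline\A
\end{equation}
\emph{for every flow map $\chi$, of duration $T$, of the scalar controlled equation for $z$.} Put $b^0=b(0,\cdot)$. Along a sequence $\lambda\to\infty$, the $L$-Lipschitz maps $\lambda^{-1}b^0(\lambda\,\cdot)$ converge locally uniformly to a Lipschitz map. By Rademacher's theorem, this limit has a differential $D$ at some point. A diagonal argument then gives points $p_n$ and scales $\lambda_n\to\infty$ such that $\lambda_n^{-1}(b^0(p_n+\lambda_ny)-b^0(p_n))\to Dy$ locally uniformly. Since $|b(z,\cdot)-b^0|\leq L|z|$, we also have
\begin{equation}\label{eq:blow}
\lambda_n^{-1}\big(b(z,p_n+\lambda_ny)-b^0(p_n)\big)\ \longrightarrow\ Dy\qquad\text{locally uniformly in }(z,y).
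\end{equation}
Use on $z$ the control that produces $\chi$, and on $y$ the constant translation $-b^0(p_n)$. Conjugate the resulting flow by $(z,y)\mapsto(z,p_n+\lambda_ny)$, which belongs to $\A_0$ together with its inverse. The $y$-velocity becomes the left-hand side of \eqref{eq:blow}, and Gr\"onwall's lemma gives \eqref{eq:dec}.

\emph{Step 4: bending the curve.} Let $\mathcal F$ be the set of pairs of continuous maps $\zeta:\R\to\R$ and $F:\R\to\R^{d-1}$ such that
\[
(z,y)\mapsto\big(\zeta(z),\,MF(z)\big)\quad\text{belongs to }\overline\A\text{ for \emph{every} square matrix }M .
\]
This set is closed under locally uniform convergence. It contains $(\id,0)$, because $y$ can be contracted.

Let $(\zeta,F)\in\mathcal F$. Starting from the matrix $e^{-TD}M$ and applying \eqref{eq:dec}, we find $(\chi\circ\zeta,F)\in\mathcal F$ for every scalar flow map $\chi$. By Proposition \ref{p:tri} for the scalar drift $a_1$, and by closedness, the same holds for every increasing diffeomorphism $\chi$ of $\R$. Starting from $P^{-1}M$ and applying $\langle P,Mv\rangle$, we also find $(\zeta,F+\zeta v)\in\mathcal F$ for every $v$.

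Alternating these two operations gives $(\zeta,\sum_k\zeta_kv_k)\in\mathcal F$ for all increasing diffeomorphisms $\zeta,\zeta_k$ and all vectors $v_k$. A function in $C_c^\infty(\R)$ is a difference of two increasing diffeomorphisms. Hence $(\zeta,F)\in\mathcal F$ for all $F\in C^\infty_c(\R;\R^{d-1})$.

Finally, write the points of \eqref{eq:target} as $x^k=(z^k,y^k)$, and choose $G\in C_c^\infty$ with $G(z^k)=y^k$. A nondecreasing step function sends the first marginal of $\rho_0$ to $\sum_km_k\delta_{z^k}$, and it is the almost everywhere limit of increasing diffeomorphisms $\zeta_n$. The maps $(z,y)\mapsto(\zeta_n(z),G(\zeta_n(z)))$ belong to $\overline\A$, and the images of $\rho_0$ under them tend weakly to $\mu$.

\paragraph{The control time under (W.2).}
This part uses only \textbf{(A)}. Let the first marginal of $\rho_0$ be $\mathbf 1_{[0,1]}$. For $t\le T$, the quantile function of the first marginal of $\rho(t)$ is the restriction of a scalar flow map $\chi$, and
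\[
\Big|\log\frac{\chi(z)-\chi(z')}{z-z'}-\int_0^t(u_2)_1\,d\tau\Big|\leq LT\qquad\text{for }z\ne z' .
\]
The ratio of any two difference quotients of $\chi$ is thus at most $e^{2LT}$. The Gaussian quantile function satisfies no such bound, so a Gaussian density is not a weak limit of these states. This completes the proof of Theorem \ref{t:weak} for smooth drifts. \qed

\subsection{The case of Lipschitz drifts}\label{ss:lip}

We now assume only \textbf{(A)}. Let $\beta$ be a smooth probability density supported in the unit ball, and put $\beta_\eps=\eps^{-d}\beta(\cdot/\eps)$ and $a^\eps=a*\beta_\eps$ for $0<\eps\le1$. We write $\mathcal R^\eps_T$ for the reachable sets associated with $a^\eps$. As in \cite{AK}, fast translations average the drift. We need this in the $L^1$ topology.

\begin{lemma}\label{l:moll}
For all $T>0$ and $\rho_0\in\PP$, the set $\mathcal R^\eps_T(\rho_0)$ lies in the $L^1$ closure of $\mathcal R_T(\rho_0)$. Conversely, each element of $\mathcal R_T(\rho_0)$ is the $L^1$ limit, as $\eps\to0$, of elements of $\mathcal R_T^\eps(\rho_0)$.
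\end{lemma}

\begin{proof}
Fix a control $u$. For a measurable family $\nu=(\nu_t)$ of probability measures on the closed unit ball, let $\psi^\nu$ be the flow of $a*\nu_t+u_1+\diag(u_2)x$. We claim that
\begin{equation}\label{eq:young}
dt\otimes\nu^n_t\to dt\otimes\nu_t\ \text{ weakly}\qquad\Longrightarrow\qquad(\psi^{\nu^n}_T)_\#\rho_0\to(\psi^\nu_T)_\#\rho_0\ \text{ in }L^1 .
\end{equation}
For fixed $x$, the curves $t\mapsto\psi_t^{\nu^n}(x)$ are uniformly Lipschitz, and each limit point solves the integral equation associated with $\nu$. By uniqueness, they converge uniformly to $\psi^\nu_t(x)$.

Up to a constant that depends only on $u$, the function $\log\det\nabla\psi^\nu_T$ equals $I_\nu[\dive a]$ almost everywhere, where
\[
I_\nu[h](x)=\int_0^T\!\!\int h\big(\psi^\nu_t(x)-v\big)\,\nu_t(dv)\,dt .
\]
If $h$ is bounded and continuous, then $I_{\nu^n}[h]\to I_\nu[h]$ pointwise and boundedly. Moreover, the Jacobians of the flows are bounded below uniformly in $\nu$ and $t$. For each compact set $K$, there are therefore a compact set $K'$ and a constant $C$, independent of $\nu$, such that $\|I_\nu[h]\|_{L^1(K)}\leq C\|h\|_{L^1(K')}$. Approximating $\dive a$ in $L^1(K')$ by continuous functions, we see that the logarithms of the Jacobians converge in $L^1_{\rm loc}$. Lemma \ref{l:push} now gives \eqref{eq:young}.

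The second assertion follows by taking $\nu^n_t=\beta_{\eps_n}$ and $\nu_t=\delta_0$. For the first, choose $v_n\in C_c^\infty((0,T);\R^d)$, with values in the closed unit ball, such that $dt\otimes\delta_{v_n(t)}\to dt\otimes\beta_\eps$. Such functions are obtained by approximating $v(nt)$ in $L^1$, where $v$ is a $1$-periodic function with law $\beta_\eps$. If $\dot x=a(x-v_n)+u_1+\diag(u_2)x$, then $x-v_n$ has the same endpoints as $x$ and solves \eqref{eq:ode} with the control
\begin{equation}\label{eq:newu}
\big(u_1+\diag(u_2)v_n-\dot v_n,\ u_2\big).
\end{equation}
Thus the flow maps associated with $\nu^n_t=\delta_{v_n(t)}$ at time $T$ are flow maps of \eqref{eq:ode}, and \eqref{eq:young} concludes the proof.
\end{proof}

\begin{proof}[End of the proofs of Theorems \ref{t:L1} and \ref{t:weak}]
The graph $\Gamma$ and the conditions of Section \ref{ss:over} are determined by which of the following finitely many properties hold: $\p_ja_i\geq0$; $\p_ja_i\leq0$; $a_i$ is convex in $x_i$; $a_i$ is concave in $x_i$; $a_Y$ is affine; $\dive_Ya$ does not depend on $x_Y$. Each property passes from $a$ to $a^\eps$, and each is preserved by uniform limits. Hence, for $\eps$ small, $a^\eps$ has the same graph as $a$ and satisfies exactly the same conditions.

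Sufficiency, including the assertion on every time $T$ under \textbf{(W.1)}, follows from the smooth case and the first part of Lemma \ref{l:moll}. If a criterion fails, Proposition \ref{p:obs} provides a density $\rho_0$ and a nonempty open set, both independent of $\eps$, such that no $\mathcal R^\eps_T(\rho_0)$ meets this set. By the second part of Lemma \ref{l:moll}, no $\mathcal R_T(\rho_0)$ meets it either.
\end{proof}

\begin{remark}
Both theorems remain true with controls in $C_c^\infty((0,T);\R^{2d})$, for which the $L^2$, $L^1$ and $H^1$ costs of \cite{BBFR} are finite. Indeed, for smooth drifts the flow depends continuously on $u\in L^1$, and the substitution \eqref{eq:newu} preserves this class of controls.
\end{remark}

\begin{remark}
Unlike weak controllability, $L^1$-controllability never holds in bounded time under \textbf{(A)}. If $\rho_0$ is uniform on a cube and $t\le T$, Liouville's formula bounds the ratio of any two nonzero values of $\rho(t)$ by $e^{2dLT}$. This bound passes to $L^1$ limits, and it excludes Gaussian targets.
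\end{remark}

\appendix
\section{Appendix -- Proof of the combinatorial lemma}

\begin{proof}[Proof of Lemma \ref{l:sign}]
If the vertex $o$ is present, no arc goes from $B$ to $o$, and its sign stays fixed throughout.

\emph{Step 1: moves can change the sign of any endpoint in $B$ of a frustrated arc, leaving all other signs unchanged.} An unsigned counterpart of this fact is known for flow semigroups of digraphs; see \cite{HNP}.

Only the tail $j\in B$ of a frustrated arc $j\to i$ needs an argument. Complete this arc to a simple directed cycle in $B$. If the arc of the cycle entering $j$ is frustrated, one move suffices. Suppose that it is satisfied.

For each arc $l\to l'$ of the cycle, require that $l'$ precede $l$ if the arc is frustrated, and that $l$ precede $l'$ if it is satisfied. Both requirements involving $j$ place it after its neighbours, and the other arcs form a path. We can therefore list the vertices of the cycle in an order that meets all the requirements and ends with $j$.

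Change the signs in this order. When the turn of $l'$ comes, its incoming arc $l\to l'$ is frustrated: either it was so initially and $l$ has not yet changed, or it was satisfied and $l$ has changed. So each change is a move. After this round, every arc of the cycle has its initial status. Repeating the round without its last move restores all the signs except that of $j$.

\emph{Step 2: flexible sets of edges.} Forget the orientations, and merge parallel edges of equal sign. We obtain a connected signed multigraph $H$ on $Y$. By Step 1, we may \emph{flip} any endpoint in $B$ of a frustrated edge.

For a set $E$ of edges, let $V(E)$ be the set of their endpoints in $B$. A sign vector on $V(E)$ is \emph{mixed} if $E$ contains both a satisfied and a frustrated edge. We call $E$ \emph{flexible} if:
\begin{itemize}
\item[($\alpha$)] each vertex of $V(E)$ takes both signs among the mixed vectors;
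\item[($\beta$)] flips along $E$ lead from any vector with a frustrated edge in $E$ to any vector with a satisfied edge in $E$.
\end{itemize}

A \emph{double edge}, that is, a pair of parallel edges of opposite signs, is flexible, because exactly one of its edges is frustrated at any time.

A \emph{claw}, that is, three edges joining a centre in $B$ to three distinct tips, is flexible too. To see this, change the sign convention at the tips so that the three edges are positive. Call a vector \emph{split} if the signs of the tips are not all equal. A split vector is mixed. Its centre can be given either sign, and hence any tip in $B$ can be flipped. Under single flips, the six split triples form a hexagon, and those with one prescribed entry form a path. So all split vectors are joined to each other, also when $o$ is a tip, and ($\alpha$) holds. A vector that is not split has its three edges all frustrated or all satisfied. In the first case, one flip of a tip in $B$ makes it split. In the second case, it results from a split vector by one such flip. This proves ($\beta$).

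\emph{Step 3: if $E$ is flexible and the edge $e$ has an endpoint $w\in V(E)$, then $E\cup\{e\}$ is flexible.} Property ($\alpha$) is inherited, since any extension of a mixed vector is mixed. For ($\beta$), let $s$ have a frustrated edge and $s'$ a satisfied edge in $E\cup\{e\}$.

If $s$ has no frustrated edge in $E$, then $e$ is frustrated, and flipping $w$ frustrates an edge of $E$. If $s'$ has no satisfied edge in $E$, then $e$ is satisfied, and $s'$ results by a flip of $w$ from a vector with a satisfied edge in $E$. We may thus assume that $s$ has a frustrated edge in $E$ and that $s'$ has a satisfied edge in $E$.

If the other endpoint $v$ of $e$ lies in $V(E)$ or equals $o$, we conclude by ($\beta$) for $E$. Otherwise, we first bring the signs on $V(E)$ to a mixed vector. If $s_v\neq s'_v$, we use ($\alpha$) to choose this vector so that $e$ is frustrated, and we flip $v$. We then bring the signs on $V(E)$ to those of $s'$.

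\emph{Step 4: conclusion.} Suppose that $H$ contains neither a double edge nor a claw. Then $H$ is simple, and the vertices of $B$ have degree at most two. So $B$ spans a path or a cycle, and $o$, if present, can only be adjacent to the ends of a path. Thus $H$ is itself a path or a cycle, and $Y$ satisfies \textbf{(M.1)} or \textbf{(M.3)}, contrary to the assumption.

Hence $H$ contains a flexible set. Since $B$ is connected and every edge has an endpoint in $B$, Step 3 shows that the set of all edges of $H$ is flexible. As \textbf{(M.1)} and \textbf{(M.2)} fail, every sign vector on $Y$ has both a frustrated and a satisfied edge. Property ($\beta$) is then the assertion of the lemma.
\end{proof}

\end{document}
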